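# Training Transformers for Next-token Prediction with Confused Tokens: Polynomial Time or a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liang and Yang (2024) showed that two-stage normalized gradient descent trains a one-layer transformer for next-token prediction in polynomially many steps. They assume that no token is *confused*, that is, ranked above one token and below another under the same query. We ask how long training takes when confused tokens are present. The answer depends on the margin $\Delta$ that the first stage gives to the feed-forward layer.

If $\Delta$ exceeds an explicit threshold, logarithmic in the number of samples, then arbitrary query-dependent partial orders are learned in polynomially many steps. Without such a condition, the training time has no elementary bound, even when training succeeds. For every $\Delta$ and $k$, we construct a dataset with $13k+6$ orthonormal tokens, sentences of length at most three, and size polynomial in $k$ and $e^\Delta$. On this dataset the method converges to the global max-margin direction, but the number of steps before it first fits the data exceeds a tower of $k$ twos.

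## 1 Introduction

A transformer (Vaswani et al., 2017) trained for next-token prediction (NTP) must learn which token of its context to attend to. For one-layer models this amounts to learning one priority order on the vocabulary for each query (Li et al., 2024; Huang et al., 2024). Huang et al. analyze an algorithm that first trains the feed-forward layer and then the attention layer, and they prove fast convergence for the cross-entropy loss.

Their orders have only two levels. Under a given query, a token that wins in one sentence never loses in another. A chain $x>x'>x''$ violates this condition, and they call its middle token *confused*. Different sentences push a confused token in opposite directions, so it can end up on the wrong side of a token that it ought to beat. The softmax then saturates, and the gradient that would repair the error becomes small. This raises a question:

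> *How long does training take when the dataset has confused tokens?*

The first stage does not involve the orders, so it might seem irrelevant to this difficulty. This suggests a second question:

> *Can the length of the first stage decide whether the orders are learned efficiently?*

Our contributions are as follows.

- **A long first stage handles every partial order.** If the first-stage margin $\Delta$ exceeds an explicit threshold, the attention layer converges to the max-margin direction at rate $O(1/t)$ and the loss converges linearly (Theorem 1). Confused tokens are unrestricted, and all constants are polynomial.

- **Otherwise, successful training can take non-elementary time.** For every $\Delta$ we give datasets that are eventually learned, but only after a tower of exponentials of height linear in the vocabulary size (Theorem 2). The orders have only four levels. The result holds for the discrete algorithm, from its prescribed initialization, for every learning rate $\eta\le1$.

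- **The threshold is logarithmic in the data imbalance.** On our datasets, with frequency ratio $M$, the slow regime includes all $\Delta$ up to order $\log M$. The fast regime includes all $\Delta$ above order $k\log(kM)$. In particular, no first-stage schedule that depends only on the vocabulary avoids the slow regime.

## 2 Related Work

Tarzanagh et al. (2023a,b) related the training of attention to hard-margin problems and showed that gradient descent can converge to directions that are only locally optimal. Vasudeva et al. (2024) proved global convergence at rate $O(\log^2t/t)$ for binary classification with nearly orthogonal tokens and equal non-optimal scores.

For NTP, Li et al. (2024) allow arbitrary priority graphs. Their global convergence theorem is asymptotic and uses a logarithmic loss that makes the problem convex. They also observe that global convergence fails for general losses. Huang et al. (2024) treat the non-convex cross-entropy loss and obtain the rate $O(\log^2t/t)$, but exclude confused tokens. Theorem 1 gives a global finite-time guarantee for this loss and arbitrary partial orders. Han and Ghoshdastidar (2026) show, for a language-recognition task, that updating the output layer before the attention layer can be essential.

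Gradient descent can need exponential time to pass a chain of saddle points in a purpose-built function (Du et al., 2017; Zuo, 2020), or to train a deep linear network (Shamir, 2019). As in Du et al., the time spent on one of our plateaus lengthens the next. There it is multiplied by a constant, whereas here it is exponentiated. To our knowledge, no non-elementary lower bound was known for attention training that converges to the global optimum.

Haiden et al. (2017) study the gradient flow of the convex function $\sum_{i\to i'}c_{ii'}e^{w_{i'}-w_i}$ on a directed acyclic graph with vertex masses. Our dynamics resemble this flow on correctly ordered pairs, and their growth rates guided our construction. Their expansions contain iterated logarithms, as do those of Soudry et al. (2018) for degenerate separable data. In those convex problems the iterated logarithms are lower-order terms and do not delay fitting. Our delays come from wrongly ordered pairs, where the loss is not convex.

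The proof of Theorem 1 uses the perceptron argument (Novikoff, 1962), an entropy bound in the spirit of Ji and Telgarsky (2019), and the idea that a large output scale lets small parameter changes fit the data (Chizat et al., 2019).

## 3 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Frobenius norm and $\phi$ for the softmax. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants in all formal statements and proofs. Set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Next-token prediction.** The vocabulary is a finite set $\mathcal V\subset\mathbb R^d$. A dataset is a multiset of sentences, each labeled with a next token. The distinct sentences $X^{(n)}$ have length at most $L$ and frequencies $\pi^{(n)}\ge\pi_{\min}$. The last token $q_n$ of $X^{(n)}$ is its *query*.

**Transformer and loss.** Following Huang et al. (2024), the prediction on a sentence $X$ with query $q$ is
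$$\phi\big(W_{\rm ov}X\phi(X^\top W_{\rm kq}q)\big).$$
The loss $\mathcal L$ is the average cross-entropy. A sentence is *predicted correctly* if its label has strictly the largest probability.

## 4 Realizable Training Dataset and Two-Stage Algorithm

### 4.1 Realizable Training Dataset

**Assumption 1 (Realizability).** There is a bijection $\mathrm n:\mathcal V\to\mathcal V$, the *collocation*, such that each $X^{(n)}$ has label $\mathrm n(o_n)$ for a token $o_n$ occurring in it. For each query $q$, consider the relations $o_n>_q z$, where $q_n=q$ and $z\ne o_n$ occurs in $X^{(n)}$. These relations generate a strict partial order.

A token $x$ is *confused* if $x'>_qx>_qx''$ for some $q,x',x''$. Assumption 1 is that of Huang et al. with the ban on confused tokens removed. They also describe prefixes of training sentences as training samples. Their convergence proofs do not use this property, and we do not impose it. We assume that some sentence contains two distinct tokens.

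**Example 1 (The dataset $\mathcal D(k,M)$).** The vocabulary consists of a query $q$, six tokens $z_1,\dots,z_6$, and $k$ blocks. Block $j$ has classes $\mathsf A_j,\mathsf Y_j,\mathsf X_j,\mathsf B_j,\mathsf C_j$ containing $3,6,1,2,1$ tokens, except that $\mathsf C_1=\emptyset$. Set also $\mathsf C_{k+1}=\emptyset$. Thus $|\mathcal V|=13k+6$. For odd $j$, draw the arrows
$$\mathsf A_j\to\mathsf Y_j\dashrightarrow\mathsf X_j\to\mathsf B_j,\qquad \mathsf C_j\to\mathsf Y_j,\qquad \mathsf X_j\to\mathsf C_{j+1},$$
from every token of one class to every token of the other. For even $j$, draw the same arrows reversed. Fix any collocation. The dataset contains:

- $M$ copies of $([i,i',q],\mathrm n(i))$ for each solid arrow $i\to i'$, and $M$ copies of each $([z_l,q],\mathrm n(z_l))$. These are the *frequent* sentences.
- One copy of $([i,i',q],\mathrm n(i))$ for each dashed arrow $i\dashrightarrow i'$. These are the *rare* sentences.
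- One copy of $([i],\mathrm n(i))$ for each token $i$.

Let $h$ take the values $3,2,1,0,3$ on $\mathsf A_j,\mathsf Y_j,\mathsf X_j,\mathsf B_j,\mathsf C_j$ for odd $j$, and $0,1,2,3,0$ for even $j$. Let $h(z_l)=1$ and $h(q)=0$. Then $h$ decreases along every relation, so Assumption 1 holds and the order has four levels. The confused tokens are those of the classes $\mathsf X_j$ and $\mathsf Y_j$. Without the rare sentences there would be none.

### 4.2 Training Algorithm

We use the algorithm of Huang et al. unchanged. Both matrices start at zero. Stage 1 takes $T$ normalized gradient steps of length $\eta_0$ in $W_{\rm ov}$, on the cross-entropy loss of the samples $([x],\mathrm n(x))$, $x\in\mathcal V$. Stage 2 freezes $W_{\rm ov}$ and updates $W=W_{\rm kq}$ by
$$W^{(t+1)}=W^{(t)}-\eta\,\frac{\nabla\mathcal L(W^{(t)})}{\|\nabla\mathcal L(W^{(t)})\|}.$$

## 5 Training Dynamics of the Transformer

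We keep the two remaining assumptions of Huang et al.

**Assumption 2.** The tokens are orthonormal.

**Assumption 3.** No token occurs in $X^{(n)}$ more often than $o_n$.

We always embed Example 1 orthonormally. It satisfies Assumption 3 because no sentence repeats a token.

### 5.1 Convergence of Training $W_{\rm ov}$

Stage 1 affects stage 2 through a single number.

**Proposition 1.** *After stage 1, the logit that $W_{\rm ov}x$ assigns to $\mathrm n(x)$ exceeds every other logit by exactly $\Delta=\eta_0T/\sqrt{|\mathcal V|-1}$.*

The infimum of the stage-2 loss is then $\mathcal L^*=\log(1+(|\mathcal V|-1)e^{-\Delta})$.

### 5.2 Convergence of Training $W_{\rm kq}$

The max-margin solution is
$$W^*=\arg\min\|W\|\quad\text{s.t.}\quad(o_n-z)^\top Wq_n\ge1\ \text{ for all $n$ and all }z\ne o_n\text{ in }X^{(n)}.$$
Ranking the tokens by a linear extension of each order shows that $\|W^*\|\le|\mathcal V|^2$.

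**Theorem 1 (Polynomial time).** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, and suppose that*
$$\Delta\ge C_0L\|W^*\|^2\log\frac{L|\mathcal V|}{\pi_{\min}},\qquad 0<\eta\le\frac1{400\|W^*\|^2}.$$
*Then, for all $t\ge1$,*
$$\Big\langle\frac{W^{(t)}}{\|W^{(t)}\|},\frac{W^*}{\|W^*\|}\Big\rangle\ge1-\frac{11\Delta\|W^*\|^2}{\eta t}.$$
*For $t\ge168\Delta\|W^*\|^4/\eta$, every training sentence is predicted correctly, and*
$$\mathcal L(W^{(t)})-\mathcal L^*\le2\Delta L\exp\big(-\eta t/(6\|W^*\|^2)\big).$$

Our main result shows what can happen when $\Delta$ is small relative to $\log(1/\pi_{\min})$.

**Theorem 2 (A tower of exponentials).** *There is an absolute constant $C_1$ with the following property. Let $k\ge1$, $\Delta>0$, $0<\eta\le1$ and $M\ge(2ke^\Delta)^{C_1}$. Run the algorithm on $\mathcal D(k,M)$.*

1. *$W^{(t)}$ converges in direction to $W^*$, the loss converges to $\mathcal L^*$, and eventually every training sentence is predicted correctly.*
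2. *At every step $1\le t\le\mathrm{tow}(k)/\eta$, each rare sentence of block $k$ gives a wrong token a strictly larger probability than its label.*
3. *Let $t_j$ be the last step at which the rare sentences of block $j$ are not predicted correctly. For $1\le j<k$,*
$$\exp\big(\Omega(\eta t_j/k)\big)\le\eta t_{j+1}\le\exp\big(O(\eta t_j)\big).$$

The feed-forward layer need not be poorly trained. With $\Delta=10\log|\mathcal V|$ we have $\mathcal L^*\le|\mathcal V|^{-9}$, and Theorem 2 applies to a dataset of size polynomial in $k$. Here $\|W^*\|^2\le\|h\|^2=O(k)$. By Theorem 1, the same dataset is fitted in $O(k^4\log k)$ steps for suitable $\Delta$ of order $k\log k$ and $\eta$ of order $1/k$.

The schedule of Huang et al. gives a larger $\Delta$, polynomial in $|\mathcal V|$. Theorem 2 then applies with $M$ exponential in a polynomial of $k$.

One more token makes the delay infinite.

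**Corollary 1.** *Modify $\mathcal D(k,M)$ by giving $\mathsf C_1$ one token. Under the conditions of Theorem 2, no rare sentence is ever predicted correctly.*

### 5.3 Proof Sketch of Theorem 2

Regard the attention scores as particles on a line. Each arrow pushes its winner up and its loser down, with a force that decays exponentially in their distance. Let $s$ be the logarithm of gradient-flow time. Frequent arrows open gaps of about $s$.

In an odd block, the class sizes make $\mathsf Y_j$ descend like $s/3$ and $\mathsf X_j$ rise like $2s/3$. The rare pair is therefore wrongly ordered by $s$, plus an excess proportional to the total push $\gamma_j$ from $\mathsf C_j$. Per unit of $s$, the repairing force is $e^{-\Theta(\gamma_j)}$, up to factors that depend on $M$. Even blocks are mirror images.

**Step 1 (Lemma 7).** While block $j$ is unrepaired, $\gamma_{j+1}$ grows linearly in $s$, so block $j+1$ makes almost no progress.

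**Step 2 (Lemma 8).** A repaired block stays repaired. It also drives $\mathsf C_{j+1}$ away from $\mathsf Y_{j+1}$, which stops the growth of $\gamma_{j+1}$.

**Step 3 (Lemma 9).** If block $j$ is repaired at $s=G_j$, then $\gamma_{j+1}$ stalls at order $G_j$. Block $j+1$ is then repaired at $G_{j+1}=e^{\Theta(G_j)}$.

## 6 Generalization Ability

Confused tokens allow transitive inference, which is vacuous for two-level orders.

**Corollary 2.** *Assume the conditions of Theorem 1, and let $t\ge168\Delta\|W^*\|^4/\eta$. Suppose that a new sentence of length $L'$ has query $q$ and contains a token $o$ above all its other tokens in the order $>_q$. Then $o$ receives attention at least $1-L'\exp(-\eta t/(6\|W^*\|^2))$.*

The token $o$ need not have appeared together with those tokens in training.

## 7 Conclusion

With confused tokens, the length of the first stage can separate polynomial training time from non-elementary training time. A guarantee of convergence to the global max-margin direction therefore carries no elementary bound on the time needed to fit the data. Our two thresholds for $\Delta$ have the same logarithmic dependence on the imbalance, but differ by a factor of order $k$. We leave open this gap, the case of three-level orders, and whether the lower bound persists for datasets closed under prefixes.

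## Appendix A. Expression of Gradients

Fix a sentence with query $q$ and label $\mathrm n(o)$, in which token $x$ occurs $m_x$ times. The total attention on $x$ is $\varphi_x\propto m_x\exp(x^\top Wq)$. By Proposition 1, the probability of predicting $\mathrm n(x)$ and the loss are
$$P_x=\frac{e^{\Delta\varphi_x}}{\sum_{x'\in\mathcal V}e^{\Delta\varphi_{x'}}}\ge\frac{e^{-\Delta}}{|\mathcal V|},\qquad \ell=\log\sum_{x\in\mathcal V}e^{-\Delta(\varphi_o-\varphi_x)}.$$

Below, $x$ ranges over $\mathcal V\setminus\{o\}$, and $z$ ranges over the distinct tokens of the sentence other than $o$. Put $Z_x=(o-x)q^\top$, so that $\|Z_x\|=\sqrt2$. We call $u_z=\langle Z_z,W\rangle$ a *gap*. Differentiation gives
$$-\frac{\nabla\ell}\Delta=\sum_xP_xH_x,\qquad H_x=\nabla(\varphi_o-\varphi_x)=\varphi_xZ_x+(\varphi_o-\varphi_x)\sum_z\varphi_zZ_z.\tag{1}$$
Collecting terms, $-\nabla\ell/\Delta=\sum_zf_zZ_z$, where $f_z=\varphi_z\big(P_z+\sum_xP_x(\varphi_o-\varphi_x)\big)$. Hence
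$$|f_z|\le2\varphi_z,\qquad\sum_zf_z=\varphi_o\sum_z\varphi_z(1-P_o+P_z),\tag{2}$$
and
$$f_z\ge e^{-\Delta}\varphi_z/|\mathcal V|\quad\text{if }\varphi_o\ge\varphi_x\text{ for all }x.\tag{3}$$

Let $\mu(W)$ be the smallest gap in the dataset. Since $1\ge\varphi_o-\varphi_x\ge1-2(1-\varphi_o)$ and $1-\varphi_o\le Le^{-\mu}$,
$$0\le\mathcal L(W)-\mathcal L^*\le2\Delta Le^{-\mu(W)}.\tag{4}$$

## Appendix B. Proof of Proposition 1

Let $\mathbf 1_x$ be the coordinate vector of token $x$, and let $\mathbf 1$ be the all-ones vector. Put $U=\sum_x(\mathbf 1_{\mathrm n(x)}-\mathbf 1/|\mathcal V|)x^\top$. At $W_{\rm ov}=\xi U$, the negative gradient of the summed stage-1 loss is $|\mathcal V|(e^\xi+|\mathcal V|-1)^{-1}U$. Since $\|U\|^2=|\mathcal V|-1$, each step adds $\eta_0/\sqrt{|\mathcal V|-1}$ to $\xi$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 2

### C.1 Supporting Lemmas

**Lemma 1.** *Let $E$ be finite. If $\kappa^{-1}e^{-u_e}\le f_e\le\kappa e^{-u_e}$ for all $e\in E$, then*
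$$\sum_e f_eu_e\le\Big(\min_e u_e+\log(\kappa^2|E|)\Big)\sum_e f_e.$$

*Proof.* Let $S=\sum f_e$. We have $u_e\le\log(\kappa/f_e)$, and the distribution $f_e/S$ has entropy at most $\log|E|$. Thus $\sum f_eu_e/S\le\log(\kappa|E|/S)$. Now use $S\ge\kappa^{-1}e^{-\min u_e}$. ∎

Let $F=-\nabla\mathcal L/\Delta$. Let $\mathcal R$ be the set of $W$ for which $\varphi_o\ge\varphi_x$ in every sentence and for every $x$. Assumption 3 says that $0\in\mathcal R$. Call $W$ *$\Lambda$-regular* if
$$\langle F,W^*\rangle\ge\|F\|/3>0\quad\text{and}\quad\langle F,W\rangle\le\big(\max(\mu(W),0)+\Lambda\big)\langle F,W^*\rangle.$$
Write $\psi_t=\langle W^{(t)},W^*\rangle$, and let $W_\perp$ be the component of $W$ orthogonal to $W^*$.

**Lemma 2.** *The following hold for all $\Delta,\eta>0$.*

*(a) Every $W\in\mathcal R$ is $\Lambda$-regular with $\Lambda=2\Delta+\log(L^5|\mathcal V|^2/\pi_{\min}^3)$.*

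*(b) Suppose that $\psi_{t_0}\ge0$ and that all iterates from $t_0$ on are $\Lambda$-regular. Then, for $t\ge t_0$,*
$$\psi_t\ge\eta(t-t_0)/3,\qquad\|W_\perp^{(t)}\|^2\le\|W_\perp^{(t_0)}\|^2+(2\Lambda+3\eta)\psi_t.$$

*Proof.* (a) In $\mathcal R$, the weight $\varphi_z=\varphi_o(m_z/m_o)e^{-u_z}$ lies between $L^{-2}e^{-u_z}$ and $e^{-u_z}$. By (2) and (3), $F$ is a positive combination of at most $L/\pi_{\min}$ matrices $Z_z$. Its coefficients satisfy Lemma 1 with $\kappa=L^2|\mathcal V|e^\Delta/\pi_{\min}$. Their sum lies between $\|F\|/\sqrt2$ and $\langle F,W^*\rangle$.

(b) Each step increases $\psi$ by at least $\eta/3$. If $\mu(W)>0$, then $W/\mu(W)$ is feasible, so optimality of $W^*$ gives $\mu(W)\le\langle W,W^*\rangle/\|W^*\|^2$. Regularity therefore gives $\langle F,W_\perp\rangle\le\Lambda\langle F,W^*\rangle$ at each iterate. Hence $\|W_\perp\|^2$ increases by at most
$$2\Lambda(\psi_{t+1}-\psi_t)+\eta^2\le(2\Lambda+3\eta)(\psi_{t+1}-\psi_t).\qquad∎$$

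Put $\Gamma=\sqrt2\|W^*\|$, so that $1\le\langle Z_z,W^*\rangle\le\Gamma$. Put $\varrho=1/(32\Gamma)$.

**Lemma 3.** *Assume the conditions of Theorem 1. Let $W=W'+r$ with $W'\in\mathcal R$, $\|r\|\le\varrho$ and $W\notin\mathcal R$. Then $W$ is $14\log(2L)$-regular, and $\langle F,r\rangle\le8\varrho^2\langle F,W^*\rangle$.*

*Proof.* Since $W'\in\mathcal R$, we have at $W$
$$\log(\varphi_o/\varphi_z)\ge\langle Z_z,r\rangle\ge-\sqrt2\varrho.\tag{5}$$
Thus $\varphi_x-\varphi_o\le\sqrt2\varrho\,\varphi_x$ and $\varphi_o\ge3/(4L)$. Define
$$\omega_x=\varphi_x+|\varphi_o-\varphi_x|(1-\varphi_o),\qquad S=\sum_n\pi^{(n)}\sum_xP_x\omega_x.$$
By (1), $\|H_x\|\le\sqrt2\omega_x$. If $\varphi_x\le\varphi_o$, then $\langle H_x,W^*\rangle\ge\omega_x$. Otherwise $\langle H_x,W^*\rangle\ge(1-\sqrt2\varrho\Gamma)\varphi_x\ge\omega_x/2$. Therefore
$$\langle F,W^*\rangle\ge S/2\ge\|F\|/3.$$

Since $W\notin\mathcal R$, some sentence has a most attended token $x\neq o$. For this token $\varphi_x\ge1/L$ and $P_x\ge1/|\mathcal V|$. Hence $S\ge\pi_{\min}/(L|\mathcal V|)$.

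Let $g=\varrho^2/(2L)$. Call a pair $(n,x)$ *far* if $\varphi_o-\varphi_x\ge g$, and *near* otherwise. The hypothesis on $\Delta$ and the bound $\Gamma\le\sqrt2|\mathcal V|^2$ give
$$\sum_{\rm far}\pi^{(n)}P_x\le|\mathcal V|e^{-\Delta g}\le\varrho S/2.$$
For a near pair, $\varphi_x\ge1/(2L)$. It follows that $\log(\varphi_o/\varphi_x)\le\varrho^2$ and $|\varphi_o-\varphi_x|\le\sqrt2\varrho\,\varphi_x$. By (1) and (5), $\langle H_x,r\rangle\le3\varrho^2\omega_x$. For a far pair, $\langle H_x,r\rangle\le\sqrt2\varrho$. Summing gives $\langle F,r\rangle\le4\varrho^2S$.

Finally, $-\log(2L)\le u_z\le\log(1/\varphi_z)$, so $\sum_z\varphi_z|u_z|\le2\log(2L)$. Thus $\langle H_x,W\rangle$ is at most $3\log(2L)\omega_x$ for near pairs and at most $4\log(2L)$ for far pairs. This gives $\langle F,W\rangle\le7\log(2L)S$. ∎

### C.2 Proof of Theorem 1

We first show that the iterates stay within $\varrho$ of $\mathcal R$. Suppose that $W^{(t')}\in\mathcal R$ and that the subsequent iterates up to step $t$ lie outside $\mathcal R$. Put $r_i=W^{(i)}-W^{(t')}$, and assume inductively that $\|r_i\|\le\varrho$ for $t'\le i\le t$. Lemma 3, or Lemma 2(a) when $i=t'$, gives
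$$\|r_{i+1}\|^2-\|r_i\|^2\le(16\varrho^2+3\eta)\langle r_{i+1}-r_i,W^*\rangle.$$
Summing and applying Cauchy–Schwarz yields $\|r_{t+1}\|\le(16\varrho^2+3\eta)\Gamma\le\varrho$. This closes the induction.

All iterates are therefore $3\Delta$-regular. Lemma 2(b) gives $\psi_t\ge\eta t/3$ and $\|W_\perp^{(t)}\|^2\le7\Delta\psi_t$. The angle between $W^{(t)}$ and $W^*$ has squared tangent at most $21\Delta\|W^*\|^2/(\eta t)$, which proves the first claim. For $t\ge168\Delta\|W^*\|^4/\eta$,
$$\mu(W^{(t)})\ge\frac{\psi_t}{\|W^*\|^2}-\sqrt{14\Delta\psi_t}\ge\frac{\eta t}{6\|W^*\|^2}.$$
Assumption 3 and (4) give the remaining claims. Corollary 2 follows because gaps add along chains. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

All implied constants are independent of $k,j,\Delta,\eta,M$ and $C_1$. The constant $C_1$ is chosen last.

### D.1 Supporting Lemmas

Only the scores $w_i=i^\top Wq$ change during stage 2, so we identify $W$ with $w\in\mathbb R^{\mathcal V}$. Call a token *upper* if it wins a frequent sentence, and *lower* otherwise. The upper tokens are the $z_l$, those of $\mathsf A_j,\mathsf C_j,\mathsf X_j$ for odd $j$, and those of $\mathsf Y_j,\mathsf B_j$ for even $j$.

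Form a graph with edge set $E$. Its *frequent edges* are the solid arrows and one edge $i\to q$ for every upper token $i$. Its *rare edges* are the dashed arrows. For $e=(i\to i')$, put $Z_e=\mathbf 1_i-\mathbf 1_{i'}$ and $u_e=w_i-w_{i'}$. Set $\chi_e=1$ for frequent edges and $\chi_e=1/M$ for rare edges.

Frequent edges run from upper to lower tokens, and rare edges run from lower to upper tokens. For frequent $e$, the product $\langle Z_e,Z_{e'}\rangle$ is therefore nonnegative if $e'$ is frequent and nonpositive if $e'$ is rare.

Rescale $F=-\nabla\mathcal L/\Delta$ so that each distinct frequent sentence has weight $1$. This does not change the algorithm. Let $\kappa_0=18|\mathcal V|e^\Delta$.

**Lemma 4.** *At every iterate, all frequent gaps are nonnegative, and $F=\sum_{e\in E}f_eZ_e$ with*
$$\kappa_0^{-1}\chi_ee^{-|u_e|}\le f_e\le\kappa_0\chi_ee^{-|u_e|}.$$

*Proof.* Suppose that the frequent gaps are nonnegative, as they are initially. By (2) and (3), a frequent sentence contributes between $6\kappa_0^{-1}e^{-u_e}$ and $2e^{-u_e}$ to each of its edges. Each frequent edge belongs to between one and seven frequent sentences.

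A rare sentence $[i,i',q]$ contributes $1/M$ times
$$(f_{i'}+f_q)(\mathbf 1_i-\mathbf 1_{i'})+f_q(\mathbf 1_{i'}-\mathbf 1_q).$$
Here $i'$ is upper, so $\nu=e^{w_q-w_{i'}}\le1$. With $u=w_i-w_{i'}$,
$$\varphi_i(1-\varphi_i)=\frac{e^u(1+\nu)}{(e^u+1+\nu)^2}\in\big[\tfrac19e^{-|u|},\,2e^{-|u|}\big].$$
Together with (2), this proves the bounds on rare edges. Also $|f_q|\le2\nu$, and $i'$ lies in at most six rare sentences. These change the coefficient of $i'\to q$ by at most $12\nu/M$, which preserves the claimed bounds.

A step changes any gap by at most $\sqrt2$. If a frequent gap satisfies $u_e\le\sqrt2$, then
$$\langle Z_e,F\rangle\ge2e^{-\sqrt2}/\kappa_0-12\kappa_0/M>0.$$
The frequent gaps therefore remain nonnegative after the step. ∎

**Continuous time.** We have $\langle h,F\rangle>0$, so $F\neq0$. Starting at time $\tau=1$, traverse step $t$ with constant velocity $F(W^{(t)})$ for a time $\eta/\|F(W^{(t)})\|$. Since $F$ is bounded, this defines $w(\tau)$ for all $\tau\ge1$. A dot denotes $d/d\tau$, and $s=\log\tau$ is the *log-time*.

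Define the *flow* $\Phi_e$ by $\Phi_e=0$ at $\tau=1$ and $\dot\Phi_e=f_e$, with $f_e$ frozen during each step. Then $w=\sum_e\Phi_eZ_e$ exactly. Gaps change by at most $\sqrt2$ within a step. Hence, for some $\kappa=e^R$ with $1\le R\le\Delta+O(\log 2k)$,
$$\kappa^{-1}\chi_ee^{-|u_e(\tau)|}\le\dot\Phi_e(\tau)\le\frac{\kappa}{|E|}\chi_ee^{-|u_e(\tau)|}.\tag{6}$$
Put $K=\log M$. Taking $C_1$ large makes $K/R$ as large as we need.

Put $Q=-w_q$. For a frequent edge $e$, let $\bar u_e=\sum_{e'\text{ frequent}}\Phi_{e'}\langle Z_e,Z_{e'}\rangle$. This is its gap with the rare flows deleted, and $\bar u_e\ge u_e$.

**Lemma 5.**

*(a) Every score satisfies $|w_i|\le3(s+R)$, and every flow is $O(s+R)$.*

*(b) Every frequent edge satisfies $\bar u_e\ge s-R$. Moreover, $Q\ge\frac67s-R$.*

*(c) Let $\theta\ge R$. If a frequent edge has $u_e\ge\frac{43}{42}s-\theta$ for all $s\le s_1$, then its flow at $s_1$ is $O(\theta)$.*

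*Proof.* (a) If $i$ has no outgoing edge, then $w_i\le0$. Otherwise (6) gives $\frac d{d\tau}e^{w_i}\le\kappa\max_{i\to i'}e^{w_{i'}}$. Induction on $h(i)$ yields $e^{w_i}\le(\kappa\tau)^{h(i)}$. The lower bound is symmetric.

Each frequent edge has an endpoint that is a source or a sink of the graph, and the absolute score of that endpoint bounds the flow. Each rare edge has an endpoint in some $\mathsf Y_j$. That endpoint has at most five other edges, all frequent, so the rare flow is bounded as well.

(b) We have $\frac d{d\tau}\bar u_e\ge\dot\Phi_e\ge\kappa^{-1}e^{-\bar u_e}$, so $e^{\bar u_e}\ge\tau/\kappa$. The edges $z_l\to q$ meet no rare edge, so $w_{z_l}+Q\ge s-R$. Sum over $l$ and use $\sum_lw_{z_l}\le Q$.

(c) By (a), the flow up to log-time $84\theta$ is $O(\theta)$. The remaining flow is at most $\int_{84\theta}^\infty\kappa e^{\theta-s/42}\,ds\le42$. ∎

**Block coordinates.** By symmetry, tokens in one class have equal scores. Let $a,y,x,b,c$ be the scores of the classes of block $j$, multiplied by $(-1)^{j+1}$. We omit the index $j$ when it is clear. The total flows between classes are named as follows.

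| Classes | $\mathsf A_j,\mathsf Y_j$ | $\mathsf C_j,\mathsf Y_j$ | $\mathsf Y_j,\mathsf X_j$ (rare) | $\mathsf X_j,\mathsf B_j$ | $\mathsf X_j,\mathsf C_{j+1}$ |
|---|---|---|---|---|---|
| Flow | $\alpha$ | $\gamma$ | $\beta$ | $\delta$ | $\lambda$ |
| Gap | $a-y$ | $c-y$ | $y-x$ | $x-b$ | $x+c_{j+1}$ |

Let $\rho_a,\rho_c,\rho_x,\rho_y,\rho_b$ be the total flows from the classes to $q$. For odd $j$, only the first three exist, with gaps $Q+a$, $Q+c$ and $Q+x$. For even $j$, only the last two exist, with gaps $Q-y$ and $Q-b$. Missing flows are zero, and statements about empty classes are omitted. For both parities,
$$\begin{gathered}3a=\alpha+\rho_a,\qquad c=\gamma+\lambda_{j-1}+\rho_c,\qquad 6y=\beta-\alpha-\gamma-\rho_y,\\ x=\delta+\lambda+\rho_x-\beta,\qquad 2b=-\delta-\rho_b.\end{gathered}\tag{7}$$
Put $D=x-y$. The rare sentences of the block are predicted correctly exactly when $D<0$.

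Lemma 5(b) now reads
$$\begin{aligned}\tfrac12\alpha+\tfrac16\gamma+\tfrac13\rho_a+\tfrac16\rho_y&\ge s-R,\\ \tfrac76\gamma+\tfrac16\alpha+\lambda_{j-1}+\rho_c+\tfrac16\rho_y&\ge s-R,\\ \tfrac32\delta+\lambda+\rho_x+\tfrac12\rho_b&\ge s-R.\end{aligned}\tag{8}$$

For upper bounds, note that the gaps belonging to $\alpha,\gamma,\delta,\lambda$ are respectively at least
$$\tfrac12\alpha-\tfrac16\beta,\qquad\tfrac76\gamma-\tfrac16\beta,\qquad\tfrac32\delta-\beta,\qquad2\lambda-\beta.$$
For example, $\frac d{d\tau}e^{\alpha/2}\le\kappa e^{\beta/6}$. Since $\beta$ is nondecreasing, integration gives, up to additive errors $O(R)$,
$$\alpha\le2s+\tfrac13\beta,\quad\gamma\le\tfrac67s+\tfrac17\beta,\quad\delta\le\tfrac23(s+\beta),\quad\lambda\le\tfrac12(s+\beta).\tag{9}$$

**Lemma 6.** *Let $\theta_j=R+\beta_j$. At all times, the flows $\rho$ of block $j$ are $O(\theta_j)$. Up to errors $O(\theta_j)$,*
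$$c\ge\tfrac47s,\qquad x\ge\tfrac23s,\qquad y\le-\tfrac13s,\qquad D\ge s+\tfrac19\gamma.$$
*For $j<k$, we also have $\lambda_j=O(\theta_j+\theta_{j+1})$.*

*Proof.* Let $U_1,U_2,U_3$ be the left sides of (8). From (7) and (9), up to errors $O(\theta_j)$,
$$\begin{aligned}a&\ge\tfrac23(U_1-\tfrac16\gamma)-\rho_y\ge\tfrac47s-\rho_y,\\ c&\ge\tfrac67(U_2-\tfrac16\alpha)-\rho_y\ge\tfrac47s-\rho_y,\\ x&\ge\tfrac23U_3-\rho_b\ge\tfrac23s-\rho_b,\\ -y&\ge\tfrac13U_1-\rho_a\ge\tfrac13s-\rho_a,\\ -b&\ge\tfrac13(U_3-\lambda)-\rho_x\ge\tfrac16s-\rho_x.\end{aligned}$$
For odd $j$, the $\rho$ terms vanish in the first three lines. For even $j$, they vanish in the last two. Every edge from the block to $q$ therefore has gap at least
$$(\tfrac16+\tfrac67)s-O(\theta_j)=\tfrac{43}{42}s-O(\theta_j).$$
Since $\theta_j$ is nondecreasing, Lemma 5(c) shows that all the flows $\rho$ are $O(\theta_j)$.

The bounds on $c,x,y$ follow. The bound on $D$ follows from
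$$D=\tfrac13U_1+\tfrac23U_3+\tfrac19\gamma+\tfrac13\lambda+O(\theta_j).$$
Finally, $x_j+c_{j+1}\ge\frac{26}{21}s-O(\theta_j+\theta_{j+1})$, so Lemma 5(c) bounds $\lambda_j$. ∎

### D.2 Step 1

Let $S_j$ be the first log-time at which $\beta_j=1$. Stopping times are infinite if they are never reached. By (6) and Lemma 6,
$$\frac{d\beta_j}{ds}\le M^{-1}e^{O(R)-\gamma_j/9}\qquad\text{for }s\le S_j.\tag{10}$$
For $j<k$, let $\hat S_j$ be the first log-time after $S_j$ at which $\lambda_j$ has grown by $1$ since $S_j$.

**Lemma 7 (Waiting).** *We have $D_j>0$ for $0<s\le S_j$. If $j<k$, then throughout $s\le\hat S_j$,*
$$\lambda_j=O(R),\qquad\gamma_{j+1}\ge\tfrac47s-O(R),\qquad\beta_{j+1}\le\tfrac12.$$

*Proof.* For $s\le S_j$, Lemma 6 gives $D_j\ge s-O(R)$. It remains to treat an initial interval on which $s=O(R)$. There, Lemma 5(a) gives
$$\dot D\ge\dot\delta-\tfrac76\dot\beta\ge e^{-O(R)}-2\kappa/M>0.$$

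Now let $s\le\min(\hat S_j,S_{j+1})$. Lemma 6, applied at $\min(s,S_j)$, and the definition of $\hat S_j$ give $\lambda_j=O(R)$. By (7) and Lemma 6, $\gamma_{j+1}\ge\frac47s-O(R)$. Integrating (10) yields $\beta_{j+1}\le M^{-1}e^{O(R)}\le\frac12$. Hence $\beta_{j+1}$ cannot reach $1$ by log-time $\hat S_j$. ∎

### D.3 Step 2

Let $E_j$ be the set of edges with an endpoint in $\mathsf X_j\cup\mathsf Y_j$. It has at most 39 edges, on at most 15 tokens.

**Lemma 8 (Stability and release).** *There is $m_0=O(K)$ with the following property. Suppose that all gaps in $E_j$ are at least $m_0$ at time $\tau'$. Then they remain positive forever. If $j<k$, then also $c_{j+1}\ge s-O(K)$ for all $\tau\ge2\tau'$.*

*Proof.* An edge outside $E_j$ can meet an edge of $E_j$ only at a source or a sink of the graph. Its flow can therefore only increase the gaps in $E_j$.

Suppose that the smallest gap in $E_j$ is at least $m\ge m_0$. Consider the *round* that lasts until this smallest gap first lies outside $(0,m+1)$. The round may be empty. Let $d_e$ be the flow through $e$ since the start of the round, and put
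$$r=\sum_{e\in E_j}d_eZ_e,\qquad J=\sum_{e\in E_j}d_e.$$
During the round, $u_e\ge m+\langle Z_e,r\rangle$ for $e\in E_j$. Lemma 1, with constant $\kappa M$, gives
$$\frac d{d\tau}\frac{\|r\|^2}2\le\sum_{e\in E_j}\dot\Phi_e(u_e-m)\le O(K)\dot J.$$
Also $J\le\langle h,r\rangle=O(\|r\|)$. Hence $\|r\|$ and $J$ are $O(K)$.

All gaps thus stay above $m-O(K)$. This is positive if $m_0$ is a large enough absolute multiple of $K$. Moreover, $\dot J\ge(\kappa M)^{-1}e^{-m-1}$. The round therefore lasts at most $e^{m+O(K)}$ units of time and ends with all gaps at least $m+1$.

Apply this for $m=m_0,m_0+1,\dots$. The rounds cover $[\tau',\infty)$, because gaps are finite at finite times. During round $m$ we have $\tau-\tau'\le e^{m+O(K)}$. So for $\tau\ge2\tau'$, every gap in $E_j$ is at least $s-O(K)$.

In particular, $y\ge x+s-O(K)$ and $a\ge x+2s-O(K)$. For $j<k$, equation (7) and Lemma 5(a) give
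$$10x+12s-O(K)\le3a+6y+x\le\delta+\lambda+\rho_a+\rho_x\le-2b+c_{j+1}+Q\le12(s+R).$$
Thus $x\le O(K)$. The bound $x+c_{j+1}\ge s-O(K)$ finishes the proof. ∎

### D.4 Step 3

**Lemma 9 (Repair).** *Set $G_0=K$. There are finite log-times $G_1,\dots,G_k$ such that*
$$e^{G_{j-1}/20}\le S_j\le G_j\le e^{O(G_{j-1})}.$$
*Moreover, $D_j\ge-m_0$ on $[0,G_j]$, and all gaps in $E_j$ are at least $m_0$ at $G_j$.*

*Proof.* Write $G=G_{j-1}\ge K$. We use induction on $j$, with the hypothesis
$$S_j\ge e^{G/20},\qquad c_j\ge s-O(K)\ \text{ for }s\ge G+1.\tag{11}$$
For $j=1$, the second statement is vacuous, and (10) gives $S_1\ge Me^{-O(R)}\ge e^{K/20}$.

*Side flows.* Call $\gamma_j$, $\lambda_j$ and the flows $\rho$ of block $j$ the *side flows*. On $[0,S_j]$, Lemmas 6 and 7 bound $\lambda_j$ and the $\rho$'s by $O(R)$. On $[G+1,S_j]$, the gap $c-y$ is at least $\frac43s-O(K)$. Before that it is nonnegative, and hence at least $\frac43s-O(G)$. Lemma 5(c) gives $\gamma_j=O(G)$ on $[0,S_j]$.

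Define $G_j$ as the first log-time after $S_j$ at which either $D=-m_0$, or the sum of the side flows has grown by $1$ since $S_j$. On $[0,G_j]$, all side flows are $O(G)$, and $|D|\le D+2m_0$. If $j<k$, then $G_j\le\hat S_j$, so Lemmas 6 and 7 give $c_{j+1}\ge\frac47s-O(R)$ on this interval.

*The stopping time is finite.* On $[0,G_j]$, equations (8) and (9) give, up to errors $O(G)$,
$$2s\le\alpha\le2s+\tfrac13\beta,\qquad\tfrac23s\le\delta\le\tfrac23(s+\beta).$$
By (7), with errors of the same order,
$$\begin{gathered}a\ge\tfrac23s,\qquad b\le-\tfrac13s,\qquad x\le\tfrac23s-\tfrac13\beta,\\ y\ge-\tfrac13s+\tfrac19\beta,\qquad D\le s-\tfrac49\beta.\end{gathered}\tag{12}$$
The lower bound in (6) now yields $d\beta/ds\ge e^{4\beta/9-O(G)}$. Since $\int_0^\infty e^{-4\beta/9}\,d\beta=\frac94$, we obtain $G_j\le e^{O(G)}$. In particular, $S_j$ is finite. By Lemma 5(a), $\beta\le e^{O(G)}$ at $G_j$.

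*The side flows do not cause the stop.* On $[S_j,G_j]$, we subtract $D$ from the gap of each side edge. We use (11), (12), and the bounds on $c_{j+1}$ and $Q$. Up to errors $O(G)$, the results are as follows.

| Flow | Gap minus $D$ | Lower bound |
|---|---|---|
| $\gamma$ | $c-x$ | $s/3$ |
| $\lambda$ | $c_{j+1}+y$ | $5s/21$ |
| $\rho_a$ | $Q+a-D$ | $11s/21$ |
| $\rho_c$ | $Q+c-D$ | $6s/7$ |
| $\rho_x$ | $Q+y$ | $11s/21$ |
| $\rho_y$ | $Q-x$ | $4s/21$ |
| $\rho_b$ | $Q-b-D$ | $4s/21$ |

Each bound exceeds $s/6$. By (6), the total rate of the side flows is at most $e^{-s/6+O(G)}\dot\beta$. Their total growth on $[S_j,G_j]$ is therefore at most $e^{-S_j/6+O(G)}$. This is less than $1$, because $S_j\ge e^{G/20}$ and $G\ge K$ is large. Hence $D=-m_0$ at $G_j$.

*All local gaps are large at $G_j$.* The rare gaps equal $m_0$. The gaps of the side edges are at least $G_j/6-O(G)$. The bound on $D$ in Lemma 6 forces $\beta=\Omega(G_j)$. By (12),
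$$a-y=D+(a-x)\ge\tfrac13\beta-O(G),\qquad x-b=D+(y-b)\ge\tfrac19\beta-O(G).$$
Since $G_j\ge e^{G/20}$, all these gaps are at least $m_0$.

*The next block.* Let $j<k$. Lemma 8 gives the second part of (11) for block $j+1$, with an absolute constant that does not depend on $j$. By Lemma 7, at $G_j$ we have $\beta_{j+1}\le\frac12$ and $\gamma_{j+1}\ge\frac47G_j-O(R)$. Flows never decrease, so on $[G_j,S_{j+1}]$ equation (10) gives
$$\frac{d\beta_{j+1}}{ds}\le M^{-1}e^{O(R)-4G_j/63}\le\tfrac12e^{-G_j/20}.$$
Thus $S_{j+1}\ge e^{G_j/20}$, which completes the induction. ∎

### D.5 Proof of Theorem 2

*Part 1.* By Lemmas 8 and 9, all rare gaps are positive after $G_k$. Together with Lemma 4, this places all later iterates in $\mathcal R$. By Lemma 2(a), $\psi_t$ then increases by at least $\eta/3$ per step, so it is eventually nonnegative. Lemma 2(b) gives $\|W_\perp^{(t)}\|/\psi_t\to0$. The direction therefore converges to that of $W^*$, and $\mu(W^{(t)})\to\infty$. Now apply (4).

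*Part 2.* Let $\mathrm{len}(s)$ be the length of the path up to log-time $s$. Step $t$ occurs at length $\eta t$. The length is at least $Q$ and at most $\sqrt2\sum_e\Phi_e$. By Lemma 5,
$$\tfrac67s-R\le\mathrm{len}(s)\le O(k)(s+R).\tag{13}$$
Set $S_0=K\ge160$. Lemma 9 gives $S_j\ge e^{S_{j-1}/20}$, and hence $S_j/40\ge2^{S_{j-1}/40}$. Thus $S_k\ge40\,\mathrm{tow}(k)$. Since also $S_k\ge K\ge 2R$, we have $\mathrm{len}(S_k)\ge\mathrm{tow}(k)$. Every step $1\le t\le\mathrm{tow}(k)/\eta$ therefore has log-time in $(0,S_k]$, where $D_k>0$ by Lemma 7.

*Part 3.* Let $\tau''$ be the last time at which $D_j=0$. By Lemmas 8 and 9, $\tau''<e^{G_j}$, and $|D_j|\le m_0$ on $[\tau'',e^{G_j}]$. On this interval $\dot\beta_j\ge e^{-O(K)}$, while $\beta_j=O(G_j)$. Since $G_j\ge e^{K/20}$,
$$e^{G_j}-\tau''\le e^{O(K)}G_j\le\tfrac12e^{G_j}.$$
Thus $\log\tau''\ge G_j-1$. The function $D_j$ is affine during each step, so $t_j=\lfloor\mathrm{len}(\log\tau'')/\eta\rfloor$. By (13),
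$$G_j/2\le\eta t_j\le O(k)G_j.$$
Combine this with $e^{G_j/20}\le G_{j+1}\le e^{O(G_j)}$ and $k\le e^{G_j}$. ∎

### D.6 Proof of Corollary 1

Lemmas 4–7 hold unchanged for the modified dataset. Since $\lambda_0=0$, equation (7) and Lemma 6 give $\gamma_1\ge\frac47s-O(R)$ on $[0,S_1]$. Integrating (10) gives $\beta_1\le\frac12$, so $S_1=\infty$. Lemma 7 then shows inductively that every $S_j$ is infinite and that $D_j>0$ for all $s>0$. At initialization $D_j=0$, so no rare sentence is predicted correctly there either. ∎
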